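# EdgeAdaptor Revisited: A Short Proof of a Corrected Competitive Ratio for Edge DNN Inference Serving

Claude

*Autonomous unpublished manuscript*

**Abstract**—EdgeAdaptor provisions edge servers for DNN inference by solving a regularized convex program in each time slot and rounding the solution. Its main theorem asserts a parameterized competitive ratio $r_1r_2$. We show that this assertion is false as printed, and we give one short proof of two corrected forms. First, the printed ratio holds on every instance if each slot's output is replaced by the rounded-up fractional solution whenever that is cheaper. Second, it holds without this guard under the assumptions that the original proof uses implicitly: rounding and relocation do not raise the cloud cost, the accuracy weight is at most one, and each request consumes at least one unit of capacity. The proof combines a first-order optimality condition, the rearrangement inequality and a summation by parts. It needs no dual program, potential function or probabilistic argument.

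**Index Terms**—Edge computing, DNN inference serving, online optimization, competitive analysis, regularization

## 1 Introduction

An edge server that hosts several DNN models must repeatedly decide how many instances of each model to run and which requests to send to the cloud. Starting an instance has a price, so decisions in different time slots interact. Zhao *et al.* [1] address this problem with EdgeAdaptor. In each slot it computes a regularized fractional solution (FAAS), rounds the instance counts (RARP), and reassigns the requests (relocation). Their main result, Theorem 4 of [1], states that the total cost is at most $r_1r_2$ times the offline optimum.

The analysis in [1] is long. It reformulates the problem with knapsack cover constraints, derives a dual program, and builds a dual solution from Karush-Kuhn-Tucker (KKT) multipliers. Three lemmas then give the factor $r_1$, and a capacity conservation argument gives the factor $r_2$.

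The last step has a gap. Conserving total capacity does not keep requests at the edge, because the model that receives the capacity may be too slow for them. As a result, **Theorem 4 of [1] is false as printed, and we do not prove it in that form.** We prove corrected forms with the same ratio, by a much shorter route. The starting observation is that every cost affected by rounding can be charged to the non-switching cost of the fractional solution. Only that one quantity has to be compared with the optimum.

This paper makes three contributions.

- We prove the printed ratio $r_1r_2$ on every instance for EdgeAdaptor with a one-line guard, which rounds everything up when that is cheaper (Theorem 1(a)).
- We prove the printed ratio without the guard, provided that the cloud cost does not increase and the accuracy term is suitably normalized (Theorem 1(b)). With neither condition, we prove a ratio that also depends on the cloud price (Theorem 1(c)).
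- We give two-model instances showing that neither condition can be dropped from the printed bound (Proposition 1).

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 contains the proof, Section 6 the counterexamples, and Section 7 the conclusion.

## 2 Related Work

The regularizer of FAAS and its analysis through a dual solution are due to Buchbinder, Chen and Naor [2]. RARP adapts the dependent rounding of Gandhi *et al.* [3]. Dual analyses of such regularizers remain in use, for example in the work of Huang, Lou and Xiao [4] on mixture-of-experts serving.

The closest earlier argument is that of Zhang, Zheng and Shroff [5] for data center right-sizing. They obtain the analogue of our inequality (8) from Lagrangian duality and the KKT conditions, and they control its extra term with logarithmic inequalities. They then charge switching cost to operational cost. That charging step also appears in [1], and the corresponding bound for the greedy algorithm is due to Lin *et al.* [6]. We reuse the step in Lemma 2.

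It is also known that duality can be avoided. Bubeck, Cohen, Lee and Lee [7], and Coester and Lee [8], use Bregman divergences as potentials to bound the service cost of mirror descent for metrical task systems by the offline optimum. Buchbinder *et al.* [9] use such potentials for projection algorithms. Our Lemma 1 is a statement of the same kind, and its summation by parts corresponds to their accounting for offline moves. Our proof replaces the divergence calculation by the rearrangement inequality.

We know of no erratum to [1] and no other proof of its theorem. We have not seen the online supplement to [1], and no result of [1] is used below.

## 3 System Model and Problem Formulation

We use the model of [1], with applications $i$, DNN models $j$, configurations $k$ and slots $t=1,\dots,T$. Table 1 lists the parameters. All are nonnegative, $b_j(t)$, $e_j$ and $f_{jk}$ are positive, and each $E_j$ is a positive integer. The subscripts "max" and "min" denote extremes over all indices.

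**TABLE 1. Main Notations**

| Notation | Meaning |
|---|---|
| $A_i(t),\ L_i,\ c_i$ | demand, latency limit and cloud price of application $i$ |
| $e_j,\ E_j$ | capacity per instance and largest instance count of model $j$ |
| $b_j(t),\ s_j$ | price of running and of starting an instance |
| $a_{ijk},\ d_{jk},\ f_{jk}$ | accuracy loss, latency and resource use per request |
| $\omega$ | weight of the accuracy loss |

### 3.1 Decision Variables

In each slot we choose request amounts $x_{ijk}\ge0$ and instance counts $y_j\in[0,E_j]$. Let $Z_t$ be the polytope of pairs $z=(x,y)$ that satisfy

$$\sum_{j,k}x_{ijk}\le A_i(t)\quad\forall i,\tag{1a}$$

$$\sum_{i,k}f_{jk}x_{ijk}\le e_jy_j\quad\forall j,\tag{1b}$$

$$\sum_{j,k}(d_{jk}-L_i)x_{ijk}\le0\quad\forall i.\tag{1c}$$

Constraint (1c) is the average latency requirement with its denominator cleared.

### 3.2 Cost Structure

The operational cost, the cloud cost and the accuracy loss are

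$$C^t_{EO}(y)=\sum_jb_j(t)y_j,\qquad C^t_{CO}(x)=\sum_ic_i\Big(A_i(t)-\sum_{j,k}x_{ijk}\Big),\qquad Acc(x)=\sum_{i,j,k}a_{ijk}x_{ijk}.$$

All three are affine and nonnegative on $Z_t$. The *non-switching cost* is

$$F_t(x,y)=C^t_{EO}(y)+C^t_{CO}(x)+\omega\,Acc(x).$$

Moving from instance counts $y'$ to $y$ incurs the switching cost $C_{IS}(y,y')=\sum_js_j[y_j-y'_j]^+$.

### 3.3 Problem Formulation

Problem $\mathsf P$ is to minimize

$$\sum_{t=1}^T\Big(F_t(z(t))+C_{IS}\big(y(t),y(t-1)\big)\Big)$$

over $z(t)\in Z_t$ with $y(t)$ integral and $y(0)=0$. We call the $t$-th summand the *slot cost* and write $\mathsf P^{opt}$ for the minimum. An online algorithm learns $A(t)$ and $b(t)$ at the start of slot $t$.

## 4 Online Algorithm Design

### 4.1 Fractional Algorithm

Fix $\epsilon>0$, and let $\eta_j=\ln(1+E_j/\epsilon)$ and $\tilde y(0)=0$. In slot $t$, FAAS returns a minimizer $\tilde z(t)=(\tilde x(t),\tilde y(t))$ over $Z_t$ of

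$$F_t(x,y)+\sum_j\frac{s_j}{\eta_j}\Big((y_j+\epsilon)\ln\frac{y_j+\epsilon}{\tilde y_j(t-1)+\epsilon}-y_j\Big).\tag{2}$$

### 4.2 Rounding Algorithm

RARP repeatedly picks two fractional coordinates of $\tilde y(t)$. It moves them in opposite directions, keeping $\sum_je_jy_j$ fixed, until one becomes an integer. The direction is random and preserves expectations. If one fractional coordinate remains, it is rounded up.

Our upper bounds use only that the integral output $\bar y(t)$ satisfies $0\le\bar y(t)\le\lceil\tilde y(t)\rceil$ coordinatewise.

### 4.3 Relocation and the Guard

Relocation chooses $\bar x(t)$ with $(\bar x(t),\bar y(t))\in Z_t$. We allow any such choice. The proof of Theorem 3 in [1] takes for granted that the cloud cost is unchanged. We name a slightly weaker condition:

$$C^t_{CO}(\bar x(t))\le C^t_{CO}(\tilde x(t))\quad\text{for all }t.\tag{H}$$

The relocation program printed in [1] does not enforce (H), since $\bar x(t)=0$ is one of its optimal solutions. Section 6 shows that sometimes no relocation satisfies (H). We therefore also consider the following addition.

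**Guard.** *In slot $t$, deploy whichever of $(\bar x(t),\bar y(t))$ and $(\tilde x(t),\lceil\tilde y(t)\rceil)$ has the smaller slot cost, given the instance counts deployed in slot $t-1$.*

The second candidate is feasible, because raising $y$ preserves (1b) and $E_j$ is an integer. It corresponds to the EO-Greedy benchmark of [1]. The guard is online and does not affect later runs of FAAS.

## 5 Performance Analysis

### 5.1 The Basic Idea

We first recall the constants of [1, Theorems 2 and 3]. Let $\delta$ be the smallest positive value among the $\tilde y_j(t)$, or $1$ if there is none. Put

$$\beta=\max_{t,j}\frac{e_j}{b_j(t)},\qquad\kappa=\max_t\frac{\max_jE_je_j}{\sum_{i,j,k}\tilde x_{ijk}(t)}.$$

Then

$$r_1=1+\ln\Big(1+\frac{E_{\max}}\epsilon\Big)+\frac{E_{\max}}\delta,\qquad r_2=\xi_1+\xi_2+\xi_3,\tag{3}$$

where

$$\xi_1=(1+\kappa)\beta\max_{t,j}\frac{b_j(t)}{e_j},\qquad\xi_2=(1+\kappa)\beta\max_j\frac{s_j}{e_j},\qquad\xi_3=(1+\kappa)\beta\,a_{\max}f_{\min}.$$

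If some slot serves no request at the edge, then $\kappa=\infty$ and we read $r_2$ as infinite. Our proof uses three simpler constants, which are always finite:

$$\rho=1+\frac1\delta,\qquad\sigma=\max_{t,j}\frac{s_j}{b_j(t)},\qquad\theta=\frac\beta{f_{\min}}.$$

Since $E_{\max}\ge1$ and $\kappa\ge0$, the definitions give

$$\rho\le r_1,\qquad1\le\xi_1,\qquad\sigma\le\xi_2.\tag{4}$$

The proof has two steps. Lemma 1 shows that $\sum_tF_t(\tilde z(t))\le\mathsf P^{opt}$. Lemma 2 lets us bound each slot cost by a multiple of $F_t(\tilde z(t))$.

### 5.2 Non-Switching Cost of FAAS

We use the rearrangement inequality [10, Theorem 368]. If two finite sequences satisfy $(u_t-u_{t'})(v_t-v_{t'})\ge0$ for all $t,t'$, then $\sum_tu_tv_{\pi(t)}\le\sum_tu_tv_t$ for every permutation $\pi$.

**Lemma 1.** $\sum_tF_t(\tilde z(t))\le\mathsf P^{opt}$.

**Proof.** Define

$$h_j(t)=\frac1{\eta_j}\ln\Big(1+\frac{\tilde y_j(t)}\epsilon\Big)\in[0,1],\qquad\Delta_j(t)=h_j(t)-h_j(t-1).$$

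At $\tilde z(t)$, the derivative of the regularizer in (2) with respect to $y_j$ is $s_j\Delta_j(t)$. Let $z^*(t)=(x^*(t),y^*(t))$ be an optimal solution of $\mathsf P$. The segment from $\tilde z(t)$ to $z^*(t)$ lies in $Z_t$, so the derivative of (2) along it is nonnegative at $\tilde z(t)$. As $F_t$ is affine, this says

$$F_t(\tilde z(t))+\sum_js_j\Delta_j(t)\tilde y_j(t)\ \le\ F_t(z^*(t))+\sum_js_j\Delta_j(t)y^*_j(t).\tag{5}$$

Fix $j$. Since $h_j(t)$ is an increasing function of $\tilde y_j(t)$, the rearrangement inequality applies to these two sequences on $\{0,\dots,T\}$. Take $\pi$ to be the cyclic shift $t\mapsto t-1$. The terms with $t=0$ vanish because $\tilde y_j(0)=0$, and we get

$$\sum_{t=1}^T\Delta_j(t)\tilde y_j(t)\ge0.\tag{6}$$

Summation by parts, with $y_j^*(0)=0$ and $0\le h_j\le1$, gives

$$\begin{aligned}\sum_{t=1}^T\Delta_j(t)y_j^*(t)&=\sum_{t=1}^T\big(1-h_j(t-1)\big)\big(y_j^*(t)-y_j^*(t-1)\big)-\big(1-h_j(T)\big)y_j^*(T)\\&\le\sum_{t=1}^T\big[y_j^*(t)-y_j^*(t-1)\big]^+.\end{aligned}\tag{7}$$

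Summing (5) over $t$ and applying (7), we obtain

$$\sum_tF_t(\tilde z(t))+\sum_{t,j}s_j\Delta_j(t)\tilde y_j(t)\le\mathsf P^{opt}.\tag{8}$$

The second sum is nonnegative by (6). □

### 5.3 Cost of Rounding

Write $B_t=C^t_{EO}(\tilde y(t))$ for the fractional operational cost.

**Lemma 2.** *Let $(x,y)\in Z_t$ with $y\le\lceil\tilde y(t)\rceil$, and let $y'\ge0$. Then*

$$C^t_{EO}(y)+C_{IS}(y,y')\le\rho(1+\sigma)B_t\qquad\text{and}\qquad\sum_{i,j,k}x_{ijk}\le\rho\theta B_t.$$

**Proof.** Each $\tilde y_j(t)$ is zero or at least $\delta$, so $y_j\le\lceil\tilde y_j(t)\rceil\le\rho\,\tilde y_j(t)$. Hence $C^t_{EO}(y)\le\rho B_t$. The first claim now follows from $C_{IS}(y,y')\le\sum_js_jy_j\le\sigma C^t_{EO}(y)$. The second follows from (1b), which gives $f_{\min}\sum_{i,j,k}x_{ijk}\le\sum_je_jy_j\le\beta\,C^t_{EO}(y)$. □

### 5.4 The Overall Competitive Ratio

Let $\xi_3'=(1+\kappa)\theta\omega a_{\max}$ and $r_2'=\xi_1+\xi_2+\xi_3'$. Since $\xi_3'=(\omega/f_{\min}^2)\,\xi_3$, we have $r_2'\le r_2$ whenever $\omega\le f_{\min}^2$.

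**Theorem 1.** *Let $\overline{\mathsf P}$ be the total cost of FAAS, RARP and any feasible relocation. The following hold for every outcome of the random choices.*

*(a) With the guard, on every instance,*

$$\overline{\mathsf P}\le\rho(1+\sigma)\,\mathsf P^{opt}\le r_1r_2\,\mathsf P^{opt}.$$

*(b) Without the guard, if (H) holds,*

$$\overline{\mathsf P}\le\rho\,(1+\sigma+\theta\omega a_{\max})\,\mathsf P^{opt}\le r_1r_2'\,\mathsf P^{opt}.$$

*If also $\omega\le f_{\min}^2$, then $\overline{\mathsf P}\le r_1r_2\,\mathsf P^{opt}$.*

*(c) Without the guard, on every instance,*

$$\overline{\mathsf P}\le\rho\,(1+\sigma+\theta\omega a_{\max}+\theta c_{\max})\,\mathsf P^{opt}.$$

**Proof.** By Lemma 1, it suffices to bound each slot cost by the first stated factor times $F_t(\tilde z(t))$. The comparisons with $r_1r_2$ and $r_1r_2'$ then follow from (4) and $\theta\omega a_{\max}\le\xi_3'$.

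(a) The slot cost is at most that of $(\tilde x(t),\lceil\tilde y(t)\rceil)$. By Lemma 2, this is at most

$$\rho(1+\sigma)B_t+C^t_{CO}(\tilde x(t))+\omega\,Acc(\tilde x(t))\le\rho(1+\sigma)F_t(\tilde z(t)).$$

(b) Apply Lemma 2 to $(\bar x(t),\bar y(t))$, and use $Acc(x)\le a_{\max}\sum_{i,j,k}x_{ijk}$. The slot cost is at most

$$\rho\,(1+\sigma+\theta\omega a_{\max})B_t+C^t_{CO}(\bar x(t)).$$

Now use (H) and $B_t+C^t_{CO}(\tilde x(t))\le F_t(\tilde z(t))$.

(c) Argue as in (b), replacing (H) by

$$C^t_{CO}(\bar x(t))\le\sum_ic_iA_i(t)\le C^t_{CO}(\tilde x(t))+c_{\max}\,\rho\theta B_t.$$

The last step is Lemma 2 applied to $\tilde z(t)$. □

We add three comments.

*1) Relation to the original theorem.* The analysis in [1] assumes (H). Its inequality (18) also omits $\omega$ and bounds $1/f_{jk}$ by $f_{\min}$, which is justified when $\omega\le1\le f_{\min}$. Part (b) gives the printed ratio under these assumptions, and $\xi_3'$ is the corrected accuracy term for general $\omega$ and $f$.

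*2) Role of the rounding scheme.* Neither capacity conservation nor the marginals of RARP are used. The guarantee in (a) comes from the rounded-up candidate, so always rounding up achieves it too.

*3) Parameters.* Like $r_1$, our ratios depend on the run through $\delta$. Apart from that, they do not involve $E_{\max}$, $\epsilon$ or $\kappa$.

The proof never bounds the switching cost of the fractional solution. For completeness, Appendix A derives that bound, and hence Theorem 2 of [1], from (8).

## 6 Counterexamples to the Printed Statement

**Proposition 1.** *Fix $\epsilon>0$ and $M>0$, and run FAAS and RARP without the guard.*

*(i) There is an instance with $\omega=f_{\min}=1$ on which every feasible relocation rule gives $\mathbb E[\overline{\mathsf P}]>Mr_1r_2\mathsf P^{opt}$.*

*(ii) There is an instance on which (H) can always be met, and every relocation meeting it gives $\overline{\mathsf P}>Mr_1r_2\mathsf P^{opt}$.*

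**Proof.** Take one slot, one configuration, two applications and two models, and drop the indices $t$ and $k$. For an integer $N\ge1$ and reals $c\ge2$ and $a\in[0,1]$, set

$$E_j=b_j=s_j=1,\qquad e_j=2,\qquad f_j=1/N,\qquad A_i=N,\qquad c_i=c,$$

$$a_{11}=a_{22}=0,\qquad a_{12}=a_{21}=a,\qquad d_1=1,\qquad d_2=L_2=2,\qquad L_1\in\{1,2\}.$$

We first find the output of FAAS. Objective (2) equals $C_{CO}(x)+\omega Acc(x)+\phi(y_1)+\phi(y_2)$, where

$$\phi'(y)=1+\frac{\ln(1+y/\epsilon)}{\ln(1+1/\epsilon)}.$$

On $[0,1]$, the function $\phi$ is strictly convex and $1\le\phi'\le2$. If $n\le2N$ requests are served at the edge, (1b) gives $y_1+y_2\ge n/(2N)$. The objective is therefore at least

$$c(2N-n)+2\phi\Big(\frac n{4N}\Big).$$

This expression strictly decreases in $n$, since its derivative is at most $-c+1/N<0$. Its minimum $2\phi(1/2)$ is attained by the feasible point $x_{11}=x_{22}=N$, $y=(\frac12,\frac12)$. By strict convexity, every minimizer has $n=2N$ and $\tilde y=(\frac12,\frac12)$.

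It follows that $\delta=\frac12$, $\kappa=1/N$ and $r_1=3+\ln(1+1/\epsilon)$. Also $\xi_1,\xi_2\le2$ and $\xi_3\le4$. Running both models with $x_{11}=x_{22}=N$ costs $4$. Hence

$$r_1r_2\,\mathsf P^{opt}\le32\big(3+\ln(1+1/\epsilon)\big),$$

whatever $c$, $\omega$ and $N$ are. RARP returns $(1,0)$ or $(0,1)$, each with probability $\frac12$.

(i) Let $N=\omega=L_1=1$ and $a=0$. If $\bar y=(0,1)$, then (1b) and (1c) force the request of application 1 into the cloud. Thus $\mathbb E[\overline{\mathsf P}]\ge c/2$, and we take $c$ large.

(ii) Let $L_1=c=2$ and $a=1$. Either model alone can serve all $2N$ requests, so (H) can be met. Meeting it means serving all requests at the edge, and then $N$ of them suffer accuracy loss $1$. Thus $\overline{\mathsf P}\ge\omega N$, and we take either $\omega$ or $N$ large. □

In (i) we have $\xi_3=\xi_3'=0$, so changing only the accuracy term or the relocation rule cannot repair the printed theorem. The same instance shows that a bound such as Theorem 1(c) must depend on the cloud price.

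## 7 Conclusion

The competitive ratio printed for EdgeAdaptor fails in general, because dependent rounding can shut down the only model that meets a latency requirement. The same ratio holds on every instance once a guard is added. It also holds without the guard when the cloud cost does not increase and $\omega\le f_{\min}^2$. Both results follow from two short lemmas: the fractional non-switching cost is at most the offline optimum, and the rounded cost can be charged to it slot by slot.

## Appendix A: Competitive Ratio of FAAS

This appendix is not needed for Theorem 1.

**Proposition 2** (Theorem 2 of [1])**.** *The total cost of the fractional solution, including switching cost, is at most $r_1\mathsf P^{opt}$.*

**Proof.** Let $p_j(t)=b_j(t)+s_j\Delta_j(t)$, the derivative of (2) in $y_j$ at $\tilde z(t)$. Dropping the cloud and accuracy terms from (8) gives $\sum_{t,j}p_j(t)\tilde y_j(t)\le\mathsf P^{opt}$.

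We claim that $p_j(t)\ge0$. This is clear if $\tilde y_j(t)\ge\tilde y_j(t-1)$. Otherwise $\tilde y_j(t)<E_j$, so $y_j$ can be raised within $Z_t$, and optimality gives the claim.

If $\tilde y_j(t)>\tilde y_j(t-1)$, then $\tilde y_j(t)\ge\delta$. The inequality $u-v\le u\ln(u/v)$ for $u,v>0$ gives

$$s_j\big(\tilde y_j(t)-\tilde y_j(t-1)\big)\le\eta_j\big(\tilde y_j(t)+\epsilon\big)s_j\Delta_j(t)\le\eta_j\Big(1+\frac\epsilon\delta\Big)p_j(t)\tilde y_j(t).$$

Since $\eta_j\epsilon\le E_j$, we have $\eta_j(1+\epsilon/\delta)\le r_1-1$. All the terms $p_j(t)\tilde y_j(t)$ are nonnegative, so the total switching cost is at most $(r_1-1)\mathsf P^{opt}$. Adding Lemma 1 completes the proof. □
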